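# One Pairwise Ranking Procedure Nearly Minimizes the Risk for Every Monotone Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ranking by pairwise comparison (RPC) can minimize the risk for Spearman's rank correlation and for Kendall's tau, but not for many other loss functions. We ask how large the resulting error can become. We consider all metrics on rankings of $m$ labels that ignore the names of the labels and do not increase when an adjacent misordered pair is corrected. We show that a single prediction is within a factor $O(\log m\log\log m)$ of the minimal risk for all these metrics simultaneously. The Kemeny ranking is such a prediction, and another can be computed in polynomial time from the decisions of crisp binary classifiers. The factor improves to $O(\log m)$ for metrics with the transposition property, and to a constant for the Ulam distance and for all symmetric norms of position-weighted rank differences. Conversely, a factor $\Omega(\log m)$ is unavoidable, even for a procedure that knows the metric and the exact distribution of the order of any $m^{0.99}$ labels.

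## 1 Introduction

Methods for structured prediction often replace a distribution over a huge output space by a few marginals. In label ranking, the standard example is *ranking by pairwise comparison* (RPC). One binary model is learned for each pair of labels, and a ranking procedure combines their outputs.

Hüllermeier and Fürnkranz [14] showed that exact pairwise probabilities suffice to minimize the risk for Spearman's rank correlation and Kendall's tau. They also showed that these probabilities do not suffice for the footrule, the Ulam distance, or the 0/1-loss. They argued that this limitation is mild, because a prediction that is good for one measure is usually acceptable for the others.

The aim of this paper is to determine how far that argument can be made a theorem. Known transfers between measures concern quantities that are closely related to begin with. The footrule and Kendall's distance differ by a factor of at most two [9], so their minimizers approximate each other [10], and the same holds for weighted versions [15]. Weighted voting gives a 5-approximation for Kendall's distance [7]. Two reasonable metrics can, however, differ by an arbitrary factor. Other metrics have therefore been treated by dedicated algorithms, such as those for the Ulam distance in [6]. A recent framework covers four distances, with a separate consensus step for each [5]. These algorithms take complete rankings as input. So does the folklore method of predicting a random draw from the true distribution, which loses a factor of two in expectation for any metric.

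We make two contributions. First, we show that one ranking, derived from pairwise information alone, is nearly optimal for *every* monotone metric. Second, we show that comparing far more than two labels at a time cannot substantially improve the worst-case factor. To our knowledge, no guarantee for this whole class was previously known for any pairwise procedure.

Section 2 introduces the loss functions and Section 3 the ranking procedure. Upper and lower bounds follow in Sections 4 and 5, and Section 6 concludes. The two longer proofs are in the appendix.

## 2 Label Ranking

### 2.1 Problem Setting

The labels are $1,\dots,m$, where $m\ge4$, and logarithms are binary. A ranking is a permutation $\tau\in\mathcal S_m$, with $\tau(a)$ the position of label $a$. Each instance determines a distribution $\mathbb P$ on $\mathcal S_m$. Our upper bounds hold instance by instance, so we fix one and omit it from the notation. Under a loss $D$, the risk of a prediction $\sigma$ is
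$$\operatorname{risk}_D(\sigma)=\mathbb E\,D(\sigma,\tau),\qquad \tau\sim\mathbb P .$$
We write $\operatorname{risk}^*_D$ for its minimum. No assumption is made about $\mathbb P$.

### 2.2 Monotone Metrics

We allow a metric to vanish on distinct rankings. A metric $D$ is called *monotone* if it has the following two properties.

- **Label invariance:** $D(\sigma\pi,\tau\pi)=D(\sigma,\tau)$ for all $\pi\in\mathcal S_m$.
- **Monotonicity:** If two labels are adjacent in $\tau$ and ordered differently by $\sigma$, then exchanging them in $\tau$ does not increase $D(\sigma,\tau)$.

If the second condition also holds for non-adjacent labels, $D$ has the *transposition property* (cf. [8]).

Kendall's distance and the 0/1-loss have the transposition property. So does every metric
$$D(\sigma,\tau)=\big\|\big(g(\sigma(a))-g(\tau(a))\big)_{a=1}^m\big\| , \tag{1}$$
where $g$ is non-decreasing and the norm is *symmetric*, i.e., invariant under permutations and sign changes of the coordinates. This family includes the footrule, the square root of Spearman's distance, the maximal rank difference, their top-weighted variants, and the size of the difference between top-$k$ sets. The Ulam distance is monotone but lacks the transposition property.

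The class is closed under sums, maxima, and increasing concave transformations that fix zero. Its members need not decompose over labels, pairs, or positions.

## 3 Learning by Pairwise Comparison

The binary models deliver a relation $\mathcal R(a,b)\in[0,1]$ with $\mathcal R(a,b)+\mathcal R(b,a)=1$. We write $a\to b$ if $\mathcal R(a,b)\ge1/100$. For $0<\gamma\le 1$, we call $\mathcal R$ *$\gamma$-sound* if
$$a\to b\quad\Longrightarrow\quad \mathbb P\big(\tau(a)<\tau(b)\big)\ge\gamma .$$

Exact probabilities, as assumed in [14], are $1/100$-sound, but much less is needed. A crisp ($\{0,1\}$-valued) relation is $\gamma$-sound whenever each predicted preference has probability at least $\gamma$. Thus, Bayes-optimal binary classifiers are $1/2$-sound. Probability estimates with errors of up to $0.4$ become $0.1$-sound after rounding.

The *disagreement* of a ranking $\rho$ is $\sum_{\rho(a)<\rho(b)}\mathcal R(b,a)$. For labels $u,v$ with $\rho(u)<\rho(v)$, consider three moves:

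1. Put $u$ directly behind $v$.
2. Put $v$ directly in front of $u$.
3. Put all labels $b$ between $u$ and $v$ that satisfy $b\to v$ directly behind $u$, keeping their order.

We call $\rho$ *stable* if no such move lowers its disagreement. Our ranking procedure returns any stable ranking.

With exact probabilities, the risk minimizer for Kendall's distance, known as the *Kemeny ranking*, is stable. With a crisp relation, the disagreement is an integer between $0$ and $\binom m2$, and there are $O(m^2)$ moves. Local search then finds a stable ranking in polynomial time.

## 4 Minimizing All Ranking Errors at Once

Throughout this section and the appendix, $\mathcal R$ is $\gamma$-sound and $\rho$ is stable. The letter $C$ denotes an absolute constant.

### 4.1 General Monotone Metrics

**Theorem 1** *For every monotone metric $D$,*
$$\operatorname{risk}_D(\rho)\le C\gamma^{-3}\,\log m\,\log\log m\cdot\operatorname{risk}^*_D .$$

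**Theorem 2** *If $D$ also has the transposition property, then*
$$\operatorname{risk}_D(\rho)\le C\gamma^{-4}\,\log m\cdot\operatorname{risk}^*_D .$$

These theorems are proved in Appendices A and B. Note that $\rho$ does not depend on $D$. When the loss function changes, neither the binary models nor the prediction need to change.

We use the following conventions in the proofs. Rename the labels so that the identity minimizes the risk, and put
$$N(\pi)=D(\mathrm{id},\pi),\qquad r=\mathbb E\,N(\tau)=\operatorname{risk}^*_D .$$
Since $\operatorname{risk}_D(\rho)\le N(\rho)+r$, it suffices to bound $N(\rho)$.

A pair $(a,b)$ with $a<b$ is an *inversion* of $\pi$ if $\pi(a)>\pi(b)$. The set of inversions is $\operatorname{Inv}(\pi)$. A pair is *likely* if it is an inversion of $\tau$ with probability at least $\gamma$. The *cut* $p$ is the gap between $p$ and $p+1$, and $(a,b)$ *spans* it if $a\le p<b$. Two pairs are *disjoint* if they have no label in common.

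### 4.2 A Property of Stable Rankings

An inversion of $\rho$ need not be likely. We show that it can be replaced by three likely pairs without overusing any label. The first step is a variant, for valued relations and local optima, of a lemma of Benford and Montgomery on median orders of tournaments [2, Lemma 2.9].

**Lemma 3** *Let $u$ precede $v$ in $\rho$, let $W$ be the set of the $n$ labels between them, and let $Z\subseteq W$ satisfy $|Z|\le n/100$. Then there is a path $u\to\dots\to v$ with at most three arcs whose inner vertices lie in $W\setminus Z$.*

**Proof:** By move 1, the average of $\mathcal R(u,\cdot)$ over the $t$ labels following $u$ is at least $1/2$, for every $t$. Hence at least $0.49t$ of these labels $a$ satisfy $u\to a$. By move 2, the symmetric statement holds for the labels preceding $v$. In particular, $u\to v$ if $n=0$.

Suppose that $n\ge1$ and that no such path exists. Put $A=\{a\in W:u\to a\}$ and $B=\{b\in W:b\to v\}$. Then $A\cap B\subseteq Z$, so $|A\cup B|\ge0.97n$. Call a label of $W$ exceptional if it lies in $Z$ or outside $A\cup B$. There are at most $0.04n$ exceptional labels.

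Move 3 reverses the pairs in which some $a\in W\setminus B$ precedes some $b\in B$. It changes the disagreement by twice the sum of $\mathcal R(a,b)-1/2$ over these pairs. Pairs with an exceptional label contribute at most $0.02n^2$ to this sum. Every other pair contributes less than $-0.49$, since otherwise $u\to a\to b\to v$ would be a path of the required kind.

The first $\lceil n/2\rceil$ labels of $W$ include at least $0.235n$ members of $A\setminus Z$, and the last $\lceil n/2\rceil$ include at least $0.235n$ members of $B\setminus Z$. The sum is therefore at most $(0.02-0.49\cdot0.235^2)n^2<0$, which contradicts stability. □

**Lemma 4** *Consider a list of inversions of $\rho$, with repetitions allowed, in which each label occurs at most $\Delta$ times. Each entry can be replaced by at most three likely pairs that together span all of its cuts. This can be done so that the new list has a coloring with $1604\Delta$ colors in which pairs of the same color are disjoint.*

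**Proof:** For each entry $(x,y)$ we choose a path from $y$ to $x$ by Lemma 3, treating the entries in increasing order of $n=|W|$. If an earlier path has an inner vertex in the current set $W$, it starts at one of at most $2n$ positions. So there are at most $2n\Delta$ such paths, with at most $4n\Delta$ inner vertices in total. At most $n/100$ labels of $W$ have thus been used $400\Delta$ times as inner vertices, and we take these as $Z$.

In the end, every label lies on at most $401\Delta$ paths and hence on at most $802\Delta$ arcs. From each path, keep the arcs $b\to a$ with $a<b$. They span every cut between $x$ and $y$, and they are likely by soundness. Greedy coloring completes the proof. □

### 4.3 Standard Measures

For the most common measures, Lemma 4 already gives a factor that is independent of $m$.

**Theorem 5** *If $D$ is the Ulam distance or has the form (1), then $\operatorname{risk}_D(\rho)\le C\gamma^{-1}\operatorname{risk}^*_D$.*

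**Proof:** For the Ulam distance, $N(\pi)$ is the least number of labels that meet all inversions of $\pi$. So $\rho$ has at least $N(\rho)/2$ disjoint inversions. A largest color class in Lemma 4 then contains at least $N(\rho)/3208$ disjoint likely pairs. Hence $r\ge\gamma N(\rho)/3208$.

For (1), let $F_k(\pi)$ be the sum of the $k$ largest of the values $|g(\pi(a))-g(a)|$. Call $g(b)-g(a)$ the length of $(a,b)$. Greedily choose up to $k$ disjoint inversions of $\rho$, each time taking a longest available one and breaking ties in favor of larger $b-a$. Let $\Lambda$ be their total length.

Every inversion of length greater than $\Lambda/k$ shares a label with a chosen pair. As an interval, it is contained in the first such pair. Otherwise the union of the two intervals would itself be an inversion, and it would have been preferred.

Let $X$ be a set of at most $k$ labels with $\rho(a)>a$. For a cut $p$, put
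$$X_p=\{a\in X: a\le p<\rho(a),\ g(p+1)-g(a)>\Lambda/k\},\qquad Y_p=\{b>p:\rho(b)\le p\}.$$
Then $|Y_p|\ge|X_p|$, and every pair in $X_p\times Y_p$ is an inversion of length greater than $\Lambda/k$. So either all labels of $X_p$ or all labels of $Y_p$ belong to chosen pairs that span $p$. In both cases, at least $|X_p|$ chosen pairs span $p$. It follows that
$$\sum_{a\in X}\big(g(\rho(a))-g(a)\big)\le k\cdot\frac{\Lambda}{k}+\sum_p|X_p|\big(g(p+1)-g(p)\big)\le2\Lambda .$$
Labels with $\rho(a)<a$ are treated symmetrically, so $F_k(\rho)\le4\Lambda$.

Apply Lemma 4 to the chosen pairs, keep the longest replacement of each, and take the color class of greatest total length. This gives at most $k$ disjoint likely pairs of total length at least $\Lambda/4812$. An inversion $(a,b)$ of $\tau$ has length at most $|g(\tau(a))-g(a)|+|g(\tau(b))-g(b)|$. Thus $2\,\mathbb E F_k(\tau)\ge\gamma\Lambda/4812$, and $F_k(\rho)=O(1/\gamma)\,\mathbb EF_k(\tau)$ for every $k$.

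By Ky Fan's dominance theorem [3], if the sum of the $k$ largest entries of one non-negative vector is at most that of another for every $k$, then the same inequality holds for every symmetric norm. Apply this to the sorted vector of differences of $\rho$ and the expected sorted vector of differences of $\tau$. Convexity of the norm then gives $N(\rho)=O(r/\gamma)$. □

## 5 Limitations of RPC

The logarithm in Theorem 2 cannot be removed by tailoring the procedure to the loss, or by comparing many labels at once. The construction combines $k$-wise independent linear codes [1] with the standard linear-algebraic gap example for set cover [16].

**Theorem 6** *Let $0<\varepsilon<1$, let $m$ be sufficiently large, and let $2\le k\le m^{1-\varepsilon}$. There is a monotone metric $D$ with the transposition property for which the following holds. Consider any procedure, possibly randomized, that knows $D$ and receives the exact distribution of the relative order of every $k$ labels. For some $\mathbb P$, its expected risk is at least $(\varepsilon/10)\log m\cdot\operatorname{risk}^*_D$, and $\operatorname{risk}^*_D>0$.*

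**Proof:** Put $n=\lfloor m/2\rfloor$, $d=k\lceil\log n\rceil+2$, and $t=\lfloor(\varepsilon/2)\log m\rfloor$. Draw $g_1,\dots,g_n\in\mathbb F_2^d$ independently and uniformly. The *codewords* are the vectors $c(v)=(\langle v,g_i\rangle)_{i\le n}$ for $v\in\mathbb F_2^d$. We also view them as subsets of $\{1,\dots,n\}$.

With probability at least $1-n^k2^{-d}\ge3/4$, any $k$ of the $g_i$ are linearly independent. For fixed $v_1,\dots,v_t$, each coordinate is missed by all the $c(v_j)$ with probability at least $2^{-t}$, independently of the other coordinates. A uniformly random subset is therefore covered by some $t$ codewords with probability at most
$$2^{dt}\exp(-n2^{-t-1})=o(1).$$
Fix $g_1,\dots,g_n$ so that any $k$ are independent and at most half of all subsets can be covered by $t$ codewords. Let $f(S)$ be the least number of codewords that cover $S$. Define
$$D(\sigma,\tau)=\mathbf 1[\sigma\ne\tau]+f\big(\{i:\sigma\text{ and }\tau\text{ have different top-}(2i-1)\text{ sets}\}\big).$$
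Since $f$ is increasing and subadditive, $D$ is a label-invariant metric. Exchanging a misordered pair leaves every common top set unchanged, so $D$ has the transposition property.

For $z\in\mathbb F_2^n$, let $\tau_z$ exchange $2i-1$ and $2i$ exactly when $z_i=1$. Let $\mathbb P_z$ be the distribution of $\tau_{z+c(v)}$ for uniform $v$. Under $\mathbb P_z$, the minimal risk is positive, and it is at most $2$, as the prediction $\tau_z$ shows. The order of $k$ labels depends on at most $k$ coordinates of $z+c(v)$, and these are uniformly distributed. Hence the input of the procedure does not depend on $z$.

Now let $z$ be uniform. The true ranking is then $\tau_u$, with $u$ uniform and independent of the prediction. For each $i$, the predicted top-$(2i-1)$ set is correct for at most one value of $u_i$. So the argument of $f$ contains a uniformly random subset, and the expected loss is at least $t/2$. For some $z$, the ratio is thus at least $t/4\ge(\varepsilon/10)\log m$. □

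Three examples show what happens if the assumptions of Theorem 1 are dropped.

*Weighted voting does not work.* Let $\tau$ be the identity with probability $1-2/m$, and let label $1$ be moved to the end otherwise. Weighted voting sorts by expected position, so it puts label $1$ neither first nor last. Its 0/1-risk is $1$, whereas the minimum is $2/m$.

*Without monotonicity, no finite factor is possible.* In the construction above, the rankings $\tau_{c(v)}$ form a group $G$. Consider the label-invariant metric $\mathbf 1[\sigma\tau^{-1}\notin G]+\delta\,\mathbf 1[\sigma\ne\tau]$. The minimal risk under $\mathbb P_z$ is at most $\delta$, while every prediction has risk at least $1-2^{d-n}$ on average over $z$.

*Without label invariance, no single ranking suffices.* Let $\tau$ be a uniformly random cyclic shift. Every ranking puts some label $a+1$ (modulo $m$) before $a$. For the loss that only checks this pair, its risk is $1-1/m$ instead of $1/m$.

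## 6 Concluding Remarks

For metrics with the transposition property, the worst-case factor lost by pairwise learning is $\Theta(\log m)$. It is attained by one prediction that ignores the loss function, and its order does not change when pairs are replaced by sets of $m^{0.99}$ labels. For all monotone metrics, the same holds up to a factor $\log\log m$. This gives a quantitative form to the argument in [14] that little is lost by the pairwise decomposition.

We have not been able to remove the factor $\log\log m$ from Theorem 1. Moreover, our constants are very large, so the bounds describe growth in $m$ and are not practical estimates. For individual metrics and complete rankings as input, much better constants are known [5, 6]. Finally, the position error of [14] is not a metric and is not covered.

## A Proof of Theorem 1

Call $N:\mathcal S_m\to[0,\infty]$ a *gauge* if $N(\mathrm{id})=0$ and
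$$N(\pi^{-1})=N(\pi),\qquad N(\pi\pi')\le N(\pi)+N(\pi'),$$
$$\operatorname{Inv}(\pi)\subseteq\operatorname{Inv}(\pi')\ \Longrightarrow\ N(\pi)\le N(\pi').$$
For a monotone metric, $D(\mathrm{id},\cdot)$ is a gauge. The first two rules follow from label invariance and the metric axioms. The third holds because $\pi$ can be reached from $\pi'$ by correcting adjacent misordered pairs.

We shall decompose $\rho$ into simple permutations of intervals and carry these out in $O(\log m\log\log m)$ rounds. The cost of each round is bounded, using only the three rules, by the cost of a bounded number of random rankings.

### A.1 Localizing Inversions

The first lemma refines the relation between matchings and two-processor schedules [11] by keeping track of cuts. Its last step adapts a visibility argument from [12].

**Lemma 7** *Let $(x_i,y_i)$ be disjoint inversions of a ranking $\tau$, and let the $i$-th span the cut $p_i$. The $x_i$ and the $y_i$ can be renumbered separately so that these conditions still hold and the product $\theta$ of the transpositions $(x_i\ y_i)$ satisfies $N(\theta)\le2N(\tau)$ for every gauge.*

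**Proof:** Choose distinct reals $c_i\in(p_i,p_i+1)$. Among all renumberings that satisfy the conditions, take one that maximizes $\sum_ic_i(\tau(x_i)+\tau(y_i))$. Represent pair $i$ by a curve in the plane. It starts at $(x_i,\tau(x_i))$, runs right to abscissa $c_i$, down to height $\tau(y_i)$, and right to $(y_i,\tau(y_i))$. Represent every other label $a$ by the one-point curve $(a,\tau(a))$.

These curves are disjoint. Only a horizontal segment of some curve $j$ and the vertical segment of another curve $i$ could meet, and this can happen in two ways:

- If $x_j<c_i<c_j$ and $\tau(y_i)<\tau(x_j)<\tau(x_i)$, exchange $x_i$ and $x_j$.
- If $c_j<c_i<y_j$ and $\tau(y_i)<\tau(y_j)<\tau(x_i)$, exchange $y_i$ and $y_j$.

In either case, the conditions are preserved and the sum increases, a contradiction.

Next, every non-empty subfamily contains a curve $\Gamma$ such that no other member meets the region $U$ of points strictly below and to the left of some point of $\Gamma$. To see this, call a curve *exposed* if the leftward horizontal ray from its start meets no other member. The curve with the leftmost start is exposed. Let $\Gamma$ be the exposed curve with the lowest start. A curve that meets $U$ must start in $U$, because, when traced backwards, it moves left and up and can cross neither $\Gamma$ nor the ray of $\Gamma$. If such curves existed, the one with the leftmost start would be exposed and would start below $\Gamma$, which is impossible.

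Remove such curves one at a time and list their labels, with $x_i$ directly before $y_i$. This gives a ranking $w$. If $a<b$ and $\tau(a)<\tau(b)$, then $a$ is listed before $b$. Thus $\operatorname{Inv}(w)\subseteq\operatorname{Inv}(\tau)$. The only additional inversions of $w\theta$ are the pairs $(x_i,y_i)$, so $\operatorname{Inv}(w\theta)\subseteq\operatorname{Inv}(\tau)$ as well. Hence $N(\theta)\le N(w^{-1})+N(w\theta)\le2N(\tau)$. □

**Lemma 8** *Let $J_1,J_2,\dots$ be disjoint intervals with $|J_j|\ge2k_j\ge2$. Let $A_j$ and $B_j$ consist of the first and the last $k_j$ elements of $J_j$. Suppose that $\tau$ has a family of disjoint inversions, of which $k_j$ are assigned to each $J_j$. Suppose that each pair $(x,y)$ assigned to $J_j$ satisfies $x\le\max A_j$ and $y\ge\min B_j$, and has no label in any of the other intervals. Then, for every gauge,*
$$\operatorname{Inv}(\pi)\subseteq\bigcup_j\,(J_j\setminus B_j)\times B_j\quad\Longrightarrow\quad N(\pi)\le8N(\tau).$$

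**Proof:** Let $X$ and $Y$ be the sets of smaller and larger labels of the given pairs. Then $X\cap J_j\subseteq A_j$ and $Y\cap J_j\subseteq B_j$. We apply Lemma 7 three times.

First, apply it with the cut $\max A_j$ for the pairs assigned to $J_j$, obtaining $\theta_1$. Fix $j$, and number the $k_j$ new pairs with this cut so that $y_1<y_2<\cdots$. Write $B_j=\{b_1<b_2<\cdots\}$. Then $y_i\ge b_i$. Since $b_i\notin X$,
$$\theta_1(b_i)\le b_i\le y_i=\theta_1(x_i).$$
So the pairs $(x_i,b_i)$, taken over all $j$, are disjoint inversions of $\theta_1$.

Second, apply the lemma to these pairs, with any cuts that they span. The result $\theta_2$ exchanges each $b\in B_j$ with a smaller element of $X$, so $\theta_2(b)\le\max A_j$. Write $A_j=\{a_1<a_2<\cdots\}$, and number $B_j$ as $b'_1,b'_2,\dots$ in increasing order of $\theta_2$. Since $a_i$ lies in none of the sets $B_l$,
$$\theta_2(b_i')\le a_i\le\theta_2(a_i).$$
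So the pairs $(a_i,b_i')$ are disjoint inversions of $\theta_2$.

The third application gives $\theta_3$, which exchanges each element of $\bigcup A_j$ with a larger element of $\bigcup B_j$. Going through the intervals from right to left shows that it exchanges $A_j$ with $B_j$ for each $j$. It fixes everything else. Hence $\operatorname{Inv}(\pi)\subseteq\operatorname{Inv}(\theta_3)$, and $N(\theta_3)\le8N(\tau)$. □

### A.2 One Round

A *gate* with $s$ movers is a permutation of an interval $I$ that is increasing on some set of $s$ positions and on the rest of $I$. It fixes all positions outside $I$. A *strand* for the gate consists of two inversions of $\rho$ that together span all cuts inside $I$.

A family of gates is *supported* if each non-identity gate with $s$ movers has a list of at least $s/8$ strands, and each label occurs at most 36 times in all these lists together.

Let $Q$ be any distribution on rankings under which every likely pair is an inversion with probability at least $\gamma/2$.

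**Lemma 9** *There are integers $H=O(\gamma^{-1})$ and $K=O(\gamma^{-2})$ with the following property. Given a supported family of gates on disjoint intervals, one can select a random subfamily, using independent samples $\tau_1,\dots,\tau_H\sim Q$ and further random choices, so that each gate is selected with probability at least $1/2$. For every outcome and every gauge, the product $\pi$ of the selected gates satisfies*
$$N(\pi)\le K\max_iN(\tau_i).$$

**Proof:** Identity gates are always selected. For the others we may assume $1\le s\le|I|/2$, by passing to the complementary set of movers if necessary. Apply Lemma 4 with $\Delta=36$. Each strand becomes at most six likely pairs, colored with $\chi=1604\cdot36$ colors. Put $\eta=\gamma/(8\chi)$.

*Runs.* Consider a gate with $n\ge s/8$ strands. Each strand divides the cuts inside $I$ into at most six consecutive pieces, each spanned by one of its pairs. There are at most $5n$ boundaries between pieces, counted with multiplicity. From left to right, group the cuts into maximal runs with at most $n/2$ boundaries in their interior. Every run but the last accounts for more than $n/2$ boundaries, counting those directly behind it, so there are at most ten runs. For each run, at least $n/2\ge s/16$ strands have a pair that spans the whole run. Choose one such pair from each of these strands and call it a *candidate*.

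*Selection.* For each $\ell\le10$, perform $\lceil12/\eta\rceil$ independent trials, so that $H=10\lceil12/\eta\rceil$. In a trial, draw a ranking from $Q$, draw a uniform color, and mark each gate independently with probability $1/2$. A candidate for the $\ell$-th run of a marked gate is *usable* if it has the drawn color, is an inversion of the drawn ranking, and has no label in the interval of another marked gate. Given that the gate is marked, this has probability at least $\eta$. So, with conditional probability at least $\eta/2$, a fraction of at least $\eta/2$ of the candidates is usable.

Say that a gate *passes* the trial if it is marked and has at least $\eta s/32$ usable candidates. This has probability at least $\eta/4$. Select the gates that pass at least one trial for each of their runs. A gate is rejected with probability at most $10e^{-3}<1/2$.

*Cost.* The *rotation* of $I$ by $k$ moves the last $k$ positions, as a block, to the front. For $S\subseteq I$ with $|S|=s$, let $\pi_S$ map the last $s$ positions increasingly onto $S$ and the others increasingly onto $I\setminus S$. Every gate has the form $\pi_{S'}\pi_S^{-1}$, and all inversions of $\pi_S$ and $\pi_{S'}$ are inversions of the rotation by $s$. So $N(\pi)$ is at most twice the gauge of the product of these rotations over the selected gates.

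Put $T=\lceil32/\eta\rceil$. For each selected gate, write $s=k_1+\dots+k_T$ with $0\le k_i\le\lceil s/T\rceil$. The rotation by $s$ is the product of the rotations by the $k_i$, and every passed trial provides at least $k_i$ usable candidates.

Fix $k=k_i\ge1$ and write $I=[a,b]$. Intersect the runs with the cuts $a+k-1,\dots,b-k$. Each non-empty intersection $p,\dots,q$ defines a window $[p-k+1,q+k]\subseteq I$. The rotation by $k$ can be carried out with one step per window, from right to left. Each step takes the block from the right end of its window to the right end of the preceding window, or to the front of $I$ in the last step. Within its window, such a step has only inversions of the kind allowed in Lemma 8.

Now fix $i$, $\ell$, and a trial for $\ell$. Consider the selected gates for which this is the first trial for $\ell$ that they pass. Their usable candidates are disjoint, span the required cuts, and avoid each other's intervals. By Lemma 8, the product of their corresponding steps has gauge at most $8\max_jN(\tau_j)$. There are $TH$ such products, and steps of different gates commute. Hence $K=16TH$ suffices. □

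### A.3 Decomposing the Prediction

A *circuit* is a partially ordered set of gates in which incomparable gates have disjoint intervals. It computes the product of its gates, applied in any order compatible with the partial order. Its *weight* is
$$\Phi=\sum_{\text{maximal chains }c}2^{|c|},$$
with $\Phi=0$ for the empty circuit. For non-empty circuits, weights multiply under sequential composition and add under parallel composition.

For an interval $V$ of labels, let $\rho_V$ be the permutation of $V$ that orders $V$ as $\rho$ does. If a cut $p$ splits $V$ into a left part $V'$ and a right part $V''$, then
$$\rho_V=\mu_{V,p}\,\rho_{V'}\,\rho_{V''}, \tag{2}$$
where the *merge* $\mu_{V,p}$ is increasing on $V'$ and on $V''$.

**Lemma 10** *The merge $\mu_{V,p}$ is computed by a circuit inside $V$ of weight $(\log m)^{O(1)}$. Its gates form a supported family whose strands use only labels of $V$.*

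**Proof:** Mark a position of $V$ with $0$ if $\rho_V$ puts a label of $V'$ there, and with $1$ otherwise. Then $\mu_{V,p}^{-1}$ sorts this string while keeping equal symbols in order. It suffices to construct a circuit for this sort, since we can then reverse the circuit and invert its gates.

*A subroutine.* Consider a string that ends at position $q$ and has ones at $z_1<\dots<z_k$. The $i$-th one belongs to *class* $j$ if $2^j\le i<2^{j+1}$. There are at most $L=\lfloor\log m\rfloor+1$ classes. We recursively sort an interval that contains exactly the classes $j_1,\dots,j_2$.

If $j_1=j_2$, one gate suffices. It starts at the first one of the interval, and we assign it to that class. Otherwise, let $j=\lfloor(j_1+j_2)/2\rfloor$. Let $t<2^{j+1}$ be the number of ones in classes $j_1,\dots,j$, and let $z$ be the current position of the last of them. Proceed as follows.

1. With one gate, move the first $t$ zeros behind $z$ in the interval, or all of them if there are fewer, directly behind $z$.
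2. Split the interval behind these zeros (behind $z$ if there are none), and sort both parts recursively in parallel.
3. If the right part contains zeros, the $t$ ones of the left part now occupy $[z+1,z+t]$. Move them past those zeros with one gate. Otherwise use an identity gate.

Both gates lie to the right of $z$ and are assigned to class $j$. Ones only move to the right. So each class $j$ receives at most three gates, each with fewer than $2^{j+1}$ movers and each lying in $[z_{2^j},q]$. There are at most $L$ maximal chains, each with at most $2\lceil\log L\rceil+1$ gates. A mirror version of the subroutine counts the zeros from the right.

*The circuit.* Let $x_1<\dots<x_k$ be the positions of the ones up to $p$, and let $y_1>\dots>y_k$ be the positions of the zeros behind $p$. The two numbers are equal. If $k=0$, use an identity gate. Otherwise put $h=\lceil k/2\rceil$ and use three consecutive phases.

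1. Sort the positions behind $p$ by the mirror version. Gates of class $j$ lie in $[p+1,y_{2^j}]$.
2. Sort the positions up to $p+h$. Gates of class $j$ lie in $[x_{2^j},p+h]$.
3. If $k>h$, sort $[p+h-k+1,p+k]$ by the mirror version. Gates of class $j$ lie in $[p+h-k+1,\,p+k+1-2^j]$.

The string is then sorted, and the weight is $L^{O(1)}$. Note that $x_i\le p-k+i$ and $y_i\ge p+k+1-i$, and that $2^j\le k$ for every class $j$. Consequently, every gate of class $j$ lies in $[x_i,y_i]$ for all $i\le\lceil2^{j-1}\rceil$.

*The strands.* Let $b_i>p$ be the label that $\rho_V$ puts at position $x_i$. Exactly $i$ of the positions of $V$ up to $x_i$ hold labels of $V''$. So at least $i$ labels $a\in V$ with $a\le x_i$ are placed behind $b_i$. We can therefore choose distinct labels $a_1,\dots,a_k$ such that $a_i\le x_i$ and $(a_i,b_i)\in\operatorname{Inv}(\rho)$. These inversions are disjoint, and the $i$-th spans the cuts $x_i,\dots,p$. Symmetrically, there are $k$ disjoint inversions of which the $i$-th spans the cuts $p,\dots,y_i-1$. The two $i$-th inversions form strand $i$.

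Give each gate of class $j$ the strands with $2^{j-2}<i\le\lceil2^{j-1}\rceil$. These are at least $2^{j-2}$ strands for fewer than $2^{j+1}$ movers. A strand serves at most two classes, each with at most nine gates. A label occurs in at most two of the $2k$ inversions, and hence at most 36 times in total. □

### A.4 Completing the Proof

Let $N=D(\mathrm{id},\cdot)$, and let $Q$ be $\mathbb P$ conditioned on $N(\tau)\le2r/\gamma$. By Markov's inequality, the excluded event has probability at most $\gamma/2$. So $Q$ is as required in Lemma 9.

Apply (2) recursively with balanced splits, use an identity gate for each single label, and replace each merge by the circuit of Lemma 10. The resulting circuit computes $\rho$. The recursion has depth $\lceil\log m\rceil$, so the weight satisfies
$$\log\Phi=O(\log m\log\log m).$$

In one round, we apply Lemma 9 to the minimal gates of the remaining circuit and remove the selected ones. The minimal gates have disjoint intervals. The non-identity ones belong to merges whose label intervals are equal or disjoint, so the family is supported.

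Each maximal chain after the removal is either an old maximal chain whose first gate was not selected, or the remainder of one whose first gate was selected. In the second case, its contribution to the weight is halved. The new weight $\Phi'$ therefore satisfies
$$\mathbb E\,\Phi'\le\tfrac34\,\Phi. \tag{3}$$

In each round, fix an outcome with $\Phi'\le\frac34\Phi$. A non-empty circuit has weight at least $2$, so the circuit is empty after $O(\log m\log\log m)$ rounds. The permutations carried out in these rounds multiply to $\rho$, and each has gauge at most $2Kr/\gamma$. Thus
$$N(\rho)=O(\gamma^{-3}\log m\log\log m)\cdot r .\qquad\square$$

## B Proof of Theorem 2

Let $\le$ denote the Bruhat order on $\mathcal S_m$, in which exchanging the labels of an inversion gives a smaller permutation. The transposition property says that $N=D(\mathrm{id},\cdot)$ is non-decreasing in this order. We use three standard facts.

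- Inclusion of inversion sets implies $\le$, and $u\le v$ implies $u^{-1}\le v^{-1}$ [4].
- Let $V=\{1,\dots,m\}$. If $\mu_{V,p}\le\omega$ for every cut $p$, then $\rho\le\omega$. This is the tableau criterion [4, Section 2.6].
- The set $\{u'v':u'\le u,\ v'\le v\}$ has a greatest element $u*v$, the Demazure product, and $*$ is associative [13].

It follows that $(u*v)^{-1}=v^{-1}*u^{-1}$ and $N(u*v)\le N(u)+N(v)$. We write $u^{*n}$ for the $n$-fold Demazure power, with $u^{*0}=\mathrm{id}$.

Take $Q$ as in A.4, and consider the $m-1$ circuits that Lemma 10 gives for the merges $\mu_{V,p}$. Process each circuit separately in random rounds, but use the same samples $\tau_1,\dots,\tau_H$ for all circuits within a round. By (3), their expected total weight after $n$ rounds is at most $m(\log m)^{O(1)}(3/4)^n$. For some $n=O(\log m)$, there is thus an outcome in which all circuits are empty after $n$ rounds. Fix this outcome.

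From the samples of round $i$, form
$$\omega_i=\tau_1*\dots*\tau_H*\tau_H^{-1}*\dots*\tau_1^{-1}.$$
Then $\omega_i=\omega_i^{-1}$ and $N(\omega_i)\le4Hr/\gamma$. By the facts above,
$$N_i(\pi)=\min\{j\ge0:\pi\le\omega_i^{*j}\}$$
is a gauge, with value $\infty$ if no such $j$ exists. Each sample of round $i$ has $N_i\le1$.

Lemma 9 holds for every gauge, and in particular for $N_i$. So, in each circuit, the permutation carried out in round $i$ is at most $\omega_i^{*K}$. Consequently, for every cut $p$,
$$\mu_{V,p}\le\omega:=\omega_n^{*K}*\dots*\omega_1^{*K}.$$
The tableau criterion gives $\rho\le\omega$, and therefore
$$N(\rho)\le N(\omega)\le nK\cdot\frac{4Hr}{\gamma}=O(\gamma^{-4}\log m)\cdot r .\qquad\square$$
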